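\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{df}{Definition}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\mainmatter

\title{Note on level $r$ consensus and scoring rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Note on level $r$ consensus and scoring rules}
\authorrunning{}
\institute{}

\maketitle

\begin{abstract}
For $K\geq 3$ alternatives and an unrestricted number of voters, we find
for each scoring rule the exact range of $r$ in which level $r$ consensus
around $\succ_0$ forces the rule to select the top alternative of
$\succ_0$. No rule has this property at the last level $K!/2$. The Borda
rule has it at all other levels. All scoring rules have it if and only if
$r\leq K!/2-s(K)$, where $s(K)$ is given by the parities of the first
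$K-2$ Mahonian numbers. The order of $s(K)$ varies between $\sqrt K$ and
$K$ with the binary digits of $K$. The proofs rest on a description of all
homogeneous linear inequalities with zero coefficient sum that follow from
level $r$ consensus.
\end{abstract}

Mahajne, Nitzan and Volij \cite{MNV} proposed level $r$ consensus as a
condition under which different voting rules agree. We recall their
definitions. Fix a set of alternatives $A=\{1,\ldots,K\}$ with $K\geq3$,
and write $\PP$ for the set of linear orders on $A$. A \emph{profile} is a
list $\pi\in\PP^n$, $n\geq1$, and $\mu_\pi(\sigma)$ is the number of times
the order $\sigma$ occurs in it. We name the alternatives so that the
reference order is $1\succ_0 2\succ_0\cdots\succ_0K$. The \emph{distance}
$d(\sigma)$ of an order $\sigma$ is the number of pairs of alternatives on
which it disagrees with $\succ_0$. Its largest value is $D=K(K-1)/2$. For
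$f,\mu:\PP\to\mathbb R$ and $C\subseteq\PP$ we put
$$
f(C)=\sum_{\sigma\in C}f(\sigma),\qquad
\langle f,\mu\rangle=\sum_{\sigma\in\PP}f(\sigma)\mu(\sigma),\qquad
\|f\|=\max_{\sigma\in\PP}|f(\sigma)|,
$$
and we denote the indicator function of $C$ by $\one_C$.

\begin{df}
For disjoint nonempty $C,C'\subseteq\PP$, write $C\geq_{\succ_0}C'$ if some
bijection $\phi:C\to C'$ satisfies $d(\sigma)\leq d(\phi(\sigma))$ for all
$\sigma\in C$. Write $C>_{\succ_0}C'$ if $\phi$ can be chosen with one of
these inequalities strict.
\end{df}

\begin{df}\label{df:cons}
For an integer $1\leq r\leq K!/2$, a profile $\pi$ has \emph{level $r$
consensus} (always around $\succ_0$) if, among the pairs of disjoint
$r$-element sets $C,C'\subseteq\PP$,
\begin{enumerate}
\item every pair with $C\geq_{\succ_0}C'$ satisfies
$\mu_\pi(C)\geq\mu_\pi(C')$,
\item some pair with $C>_{\succ_0}C'$ satisfies $\mu_\pi(C)>\mu_\pi(C')$.
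\end{enumerate}
\end{df}

The condition becomes weaker as $r$ grows \cite[Proposition 1]{MNV}. At
every level, alternative $1$ wins or ties each majority comparison
\cite[Theorem 1]{MNV}. Now take real numbers $S_1\geq\cdots\geq S_K\geq0$
with $S_1>S_K$, and let every voter give $S_i$ points to the alternative of
rank $i$. The \emph{scoring rule} $V_S$ returns the set of alternatives
with the largest total. Examples are the \emph{Borda rule}, $S_i=K-i$, and
\emph{$t$-approval}, where $S$ consists of $t$ ones followed by zeros,
$1\leq t\leq K-1$. By \cite[Theorem 2]{MNV}, consensus of level
$r\leq(K-1)!$ gives $1\in V_S(\pi)$ for every $S$.

Poliakov \cite{Pol} showed that this hypothesis is just level $1$
consensus. To state his result, let
$$
\PP_k=\{\sigma:d(\sigma)=k\},\qquad B_k=\{\sigma:d(\sigma)\leq k\},\qquad
[i]=1+q+\cdots+q^{i-1}.
$$
The \emph{Mahonian numbers} $T(K,k)=|\PP_k|$ satisfy $T(K,k)=T(K,D-k)$, and
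they are the coefficients of $[K]!=[1][2]\cdots[K]$, see
\cite[Section 5.1.1]{Knuth}. Let $2c$ be the number of $k$ with $T(K,k)$
odd. Theorem 1 of \cite{Pol} says that all levels $r\leq K!/2-c$ coincide
with level $1$. So the theorem on scoring rules holds up to $K!/2-c$, but
throughout that range it concerns the same profiles. Nitzan, Nitzan and
Segal-Halevi \cite{NNS} found such profiles to be very rare. They obtained
agreement of the scoring rules under a different weakening of level $1$,
\emph{flexible consensus}, which asks that $\mu_\pi(\sigma)\geq\mu_\pi(\tau)$
whenever $d(\sigma)<d(\tau)$.

This leaves the $c$ levels above the collapse, for which we know of no
positive result on scoring rules. How far into these levels does a given
rule go on selecting alternative $1$? We answer this for every rule
(Theorem~\ref{th:rule}). We then find the last level at which all rules do
so (Theorem~\ref{th:all}) and estimate it (Theorem~\ref{th:size}). For
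every $K\geq4$ this level lies above the collapse
(Corollary~\ref{cor:beyond}). All this is derived from one criterion, which
decides whether a linear inequality follows from level $r$ consensus.

For $-1\leq k\leq D$ let $p_k\in\{0,1\}$ be the parity of $|B_k|$. Thus
$p_{-1}=p_D=0$ and $p_0=p_{D-1}=1$.

\begin{df}\label{df:alt}
A sequence $0\leq k_1<\cdots<k_{2m-1}\leq D-1$, $m\geq1$, is
\emph{alternating} if $p_{k_i}=1$ for odd $i$ and $p_{k_i}=0$ for even $i$.
For a nonzero $f:\PP\to\mathbb R$, let $\lambda(f)$ be the largest of $0$
and the numbers
$$
m-\frac1{\|f\|}\sum_{i=1}^{2m-1}f(B_{k_i}),
$$
taken over all alternating sequences.
\end{df}

\begin{thm}\label{th:main}
Let $f:\PP\to\mathbb R$ be nonzero with $f(\PP)=0$, and let
$1\leq r\leq K!/2$. The following are equivalent:
\begin{enumerate}
\item $\langle f,\mu_\pi\rangle\geq0$ for every profile $\pi$ with level
$r$ consensus,
\item $f(B_k)\geq0$ for all $k$, and $r\leq K!/2-\lambda(f)$.
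\end{enumerate}
If they fail, there is a counterexample with $n$ voters for every
sufficiently large~$n$.
\end{thm}

\begin{proof}
Put $j=K!/2-r$. Call a pair of disjoint sets $C,C'\subseteq\PP$
\emph{admissible} if $|C|=|C'|\geq r$ and the function
$e=\one_C-\one_{C'}$ satisfies $e(B_k)\geq0$ for all $k$.

\begin{lm}\label{lm:adm}
A function $\mu:\PP\to\mathbb R$ satisfies item 1 of
Definition~\ref{df:cons} if and only if $\mu(C)\geq\mu(C')$ for every
admissible pair.
\end{lm}
\begin{proof}
List two disjoint sets $C,C'$ of equal size by nondecreasing distance. The
relation $C\geq_{\succ_0}C'$ implies $e(B_k)\geq0$ for all $k$. These
inequalities imply that the $i$-th element of $C$ is no farther than the
$i$-th element of $C'$ for every $i$, which in turn gives
$C\geq_{\succ_0}C'$. This settles pairs of size $r$. For a larger
admissible pair, apply item 1 to each choice of $r$ positions in the two
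lists and add the inequalities. \qed
\end{proof}

\begin{lm}\label{lm:par}
For every admissible pair and every alternating sequence,
$$
\sum_{i=1}^{2m-1}e(B_{k_i})\geq m-j.
$$
\end{lm}
\begin{proof}
The set $Z=\PP\setminus(C\cup C')$ has even size, at most $2j$. Let
$\xi_k\in\{0,1\}$ be the parity of $|Z\cap B_k|$. The sequence $\xi$ starts
and ends with $0$ and changes at most $2j$ times, so it goes up at most $j$
times. The nonnegative integer $e(B_k)$ has the parity of $p_k-\xi_k$, and
hence $e(B_k)\geq|p_k-\xi_k|$. Therefore
$$
m-\sum_ie(B_{k_i})\leq
\xi_{k_1}+(\xi_{k_3}-\xi_{k_2})+\cdots+(\xi_{k_{2m-1}}-\xi_{k_{2m-2}})\leq j,
$$
as required. \qed
\end{proof}

We first prove $1\to2$. Suppose that condition 2 fails. We construct a
nonnegative integer function $\mu$ which satisfies item 1 of
Definition~\ref{df:cons} and has $\langle f,\mu\rangle<0$. If $f(B_k)<0$
for some $k$, take $\mu=\one_{B_k}$. Otherwise some alternating sequence
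has
$$
0\leq\sum_if(B_{k_i})<(m-j)\|f\|.
$$
Choose $\tau\in\PP$ and $\varepsilon=\pm1$ with
$f(\tau)=\varepsilon\|f\|$, and take
$$
\mu=\sum_i\one_{B_{k_i}}+(m-j)\bigl(\one_\PP-\varepsilon\one_{\{\tau\}}\bigr).
$$
Then $\langle f,\mu\rangle=\sum_if(B_{k_i})-(m-j)\|f\|<0$. By
Lemma~\ref{lm:par}, $\langle e,\mu\rangle\geq0$ for every admissible pair.

Write $n=t\mu(\PP)+h$ with integers $t\geq0$ and $1\leq h\leq\mu(\PP)$, and
let $\pi$ be a profile with $\mu_\pi=t\mu+h\one_{B_0}$. It satisfies item 1
of Definition~\ref{df:cons}. To check item 2, list $\PP$ by nondecreasing
distance and let $C$ and $C'$ consist of the first $r$ and the last $r$
orders. Then $C>_{\succ_0}C'$ and $\mu_\pi(C)-\mu_\pi(C')\geq h>0$.
Finally, $\langle f,\mu_\pi\rangle<0$ once $n$ is large.

Now assume condition 2, and scale $f$ so that $\|f\|=1$. Our aim is to
write $f$ as a convex combination of functions $\one_C-\one_{C'}$ of
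admissible pairs. The next lemma uses a discrete form of the taut string
argument, for which see \cite{DK}.

\begin{lm}\label{lm:string}
There is a function $g:\PP\to\mathbb R$ such that $|f|+|g|\leq1$ pointwise,
$$
|g(B_k)-p_k|\leq f(B_k)\ \text{ for all }k,\qquad\text{and}\qquad
\sum_{\sigma\in\PP}\max(g(\sigma),0)\leq\lambda(f).
$$
\end{lm}
\begin{proof}
Put $F_k=f(B_k)$ and $\delta_k=\sum_{\sigma\in\PP_k}(1-|f(\sigma)|)$. Let
$U$ be the set of sequences $(u_{-1},\ldots,u_D)$ in $[0,1]$ with
$$
|u_k-p_k|\leq F_k\quad(-1\leq k\leq D),\qquad
|u_k-u_{k-1}|\leq\delta_k\quad(0\leq k\leq D).
$$
All of them have $u_{-1}=u_D=0$.

To see that $U$ is nonempty, let $\rho(x)$ be the distance from $x$ to the
nearest even integer, and take $u_k=\rho(|B_k|+F_k)$. The function $\rho$
is subadditive, and $|\rho(x)-\rho(y)|\leq\rho(x-y)\leq|x-y|$. Since
$p_k=\rho(|B_k|)$, we get $|u_k-p_k|\leq F_k$. Also
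$$
|u_k-u_{k-1}|\leq\sum_{\sigma\in\PP_k}\rho(1+f(\sigma))=\delta_k.
$$

The set $U$ is compact, so we may choose $u\in U$ minimizing
$\sum_k(u_k-u_{k-1})^2$. We claim that
\begin{equation}\label{eq:rise}
\sum_k\max(u_k-u_{k-1},0)\leq\lambda(f).
\end{equation}
This is clear if $u=0$. Otherwise split the indices into maximal intervals
on which $u$ is constant. Call an interval, other than the first and the
last, a \emph{peak} if both adjacent values are smaller, and a
\emph{valley} if both are larger. Peaks and valleys alternate, beginning
and ending with a peak. The left side of (\ref{eq:rise}) is the sum of the
peak values minus the sum of the valley values.

Lowering $u$ slightly on a peak keeps it in $[0,1]$ and shortens both
adjacent jumps. By minimality the new sequence is not in $U$, so
$u_k=p_k-F_k$ for some $k$ in the peak. As $u_k>0$, this means $p_k=1$ and
$u_k=1-F_k$. In the same way, each valley contains an index with
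$u_k=p_k+F_k<1$, that is, with $p_k=0$ and $u_k=F_k$. One such index from
each peak and valley gives an alternating sequence, and the left side of
(\ref{eq:rise}) equals $m-\sum_iF_{k_i}$. This proves the claim.

For $\sigma\in\PP_k$ put
$g(\sigma)=(u_k-u_{k-1})(1-|f(\sigma)|)/\delta_k$, with $g(\sigma)=0$ when
$\delta_k=0$. Then $|g|\leq1-|f|$ and $g(B_k)=u_k$. The sum of the positive
values of $g$ is the left side of (\ref{eq:rise}). \qed
\end{proof}

Consider the polytope of triples of functions $x,y,w:\PP\to[0,1]$ with
\begin{gather*}
x(B_k)\geq\frac{|B_k|+p_k}2\geq y(B_k)\quad(0\leq k<D),\qquad
x(\PP)=y(\PP)=\frac{K!}2,\\
w(\PP)\geq K!-j,\qquad x(\sigma)+y(\sigma)+w(\sigma)\leq2\quad(\sigma\in\PP).
\end{gather*}
A related encoding of two matroid bases with a bounded intersection appears
in \cite[Section 2]{LPT}. Each constraint above bounds the sum of a set of
variables by an integer. The sets in the last group of constraints are
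pairwise disjoint. Any two of the other sets are disjoint or nested. So
the sets form a union of two laminar families. By a theorem of Edmonds, the
incidence matrix of such a union is totally unimodular
\cite[Theorem 41.11]{Sch}. Hence all vertices of the polytope are integral.

At a vertex, $x=\one_X$ and $y=\one_Y$ with $|X|=|Y|=K!/2$. The function
$w$ vanishes on $X\cap Y$, so $|X\cap Y|\leq j$. Moreover,
$x(B_k)\geq y(B_k)$ for all $k$. Thus $(X\setminus Y,Y\setminus X)$ is
admissible. By Lemma~\ref{lm:adm}, each profile $\pi$ with level $r$
consensus has $\langle x-y,\mu_\pi\rangle\geq0$ at every vertex, and
therefore on the whole polytope. Since $\lambda(f)\leq j$,
Lemma~\ref{lm:string} shows that the polytope contains the point
$$
x=\frac{1+g+f}2,\qquad y=\frac{1+g-f}2,\qquad w=1-\max(g,0).
$$
Here $x-y=f$, and Theorem~\ref{th:main} follows. \qed
\end{proof}

For a score vector $S$, define numbers $\Phi_k$ by
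\begin{equation}\label{eq:phi}
\sum_k\Phi_kq^k=[K-2]!\sum_{1\leq i<l\leq K}
\frac{S_i-S_l}{S_1-S_K}\,q^{i+l-3}.
\end{equation}
Let $\lambda_S$ be the largest of $0$ and the numbers
$m-\sum_i\Phi_{k_i}$, taken over all alternating sequences.

\begin{thm}\label{th:rule}
For every scoring rule $V_S$ and every $1\leq r\leq K!/2$ the following are
equivalent:
\begin{enumerate}
\item $1\in V_S(\pi)$ for every profile $\pi$ with level $r$ consensus,
\item $r\leq K!/2-\lambda_S$.
\end{enumerate}
\end{thm}

\begin{proof}
For $a<b$ let $f_{a,b}(\sigma)$ be the score of $a$ in $\sigma$ minus the
score of $b$, divided by $S_1-S_K$. Then $\|f_{a,b}\|=1$ and
$f_{a,b}(\PP)=0$. We have $1\in V_S(\pi)$ exactly when
$\langle f_{1,b},\mu_\pi\rangle\geq0$ for all $b>1$.

As in \cite{MNV,NNS}, we pair orders by exchanging two alternatives. If $a$
is above $a+1$ in $\sigma$, exchanging them increases the distance by
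exactly one and changes the sign of $f_{a,a+1}$. Pairs contained in $B_k$
cancel, so
\begin{equation}\label{eq:swap}
f_{a,a+1}(B_k)=\sum_{\substack{\sigma\in\PP_k\\
a\text{ is above }a+1\text{ in }\sigma}}f_{a,a+1}(\sigma)\geq0.
\end{equation}
If alternatives $1$ and $2$ have ranks $i<l$, then $d(\sigma)$ is
$(i-1)+(l-2)$ plus the number of inversions among the other $K-2$
alternatives. Hence $f_{1,2}(B_k)=\Phi_k$ and
$\lambda(f_{1,2})=\lambda_S$. Next, $f_{1,b}=\sum_{a<b}f_{a,a+1}$, so
(\ref{eq:swap}) gives $f_{1,b}(B_k)\geq\Phi_k\geq0$ and
$\lambda(f_{1,b})\leq\lambda_S$. Now apply Theorem~\ref{th:main} to each
$f_{1,b}$. \qed
\end{proof}

\begin{cor}\label{cor:borda}
For every scoring rule $V_S$ there is a profile $\pi$ with level $K!/2$
consensus and $1\notin V_S(\pi)$. The Borda rule selects $1$ at every
profile with consensus of level $r\leq K!/2-1$.
\end{cor}

\begin{proof}
By (\ref{eq:phi}),
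$$
\Phi_0+\Phi_{D-1}=\frac{(S_1-S_2)+(S_{K-1}-S_K)}{S_1-S_K}\leq1.
$$
The one-term sequences $(0)$ and $(D-1)$ are alternating, so
$\lambda_S\geq1/2$. This gives the first assertion.

For the Borda rule, use $\sum_{i<l}q^{i+l-3}=[K-1][K]/[2]$ to write
$$
(K-1)\sum_k\Phi_kq^k=[3][4]\cdots[K]+[K-2]!\sum_{i<l}(l-i-1)q^{i+l-3}.
$$
A product of symmetric unimodal polynomials with nonnegative coefficients
is symmetric and unimodal \cite[Proposition 1]{Sta}. The first summand is
such a product, has degree $D-1$, and has coefficient $K-2$ at $q$. So its
coefficients in degrees $1,\ldots,D-2$ are at least $K-2$. The pairs with
$l-i\geq2$ give all values $i+l-3\in\{1,\ldots,2K-5\}$, so the second
summand has positive integer coefficients in degrees $1,\ldots,D-2$. Thus
$\Phi_k\geq1$ for $1\leq k\leq D-2$. The $m-1$ terms
$k_2,k_4,\ldots,k_{2m-2}$ of an alternating sequence lie in this range,
whence $\lambda_S\leq1$. \qed
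\end{proof}

We turn to all scoring rules at once. Let $N(t)$ be the number of odd terms
among $T(K,0),\ldots,T(K,t-1)$, with $N(0)=0$, and put
$$
s(K)=\max_{\substack{\alpha,\beta\geq0\\ \alpha+\beta=K-2}}
\left\lceil\frac{N(\alpha)+N(\beta)}2\right\rceil .
$$

\begin{thm}\label{th:all}
For $1\leq r\leq K!/2$ the following are equivalent:
\begin{enumerate}
\item at every profile with level $r$ consensus, every scoring rule selects
$1$,
\item at every profile with level $r$ consensus, every scoring rule gives
the alternatives $1,2,\ldots,K$ nonincreasing total scores,
\item $r\leq K!/2-s(K)$.
\end{enumerate}
Moreover, $t$-approval has
$\lambda_S=\lceil(N(t-1)+N(K-1-t))/2\rceil$.
\end{thm}

\begin{proof}
We begin by evaluating $\lambda$ in a special case.

\begin{lm}\label{lm:window}
Let $\alpha,\beta\geq0$ be integers with $\alpha+\beta\leq K-2$. Suppose
that $\|f\|=1$, that $f(B_k)\geq0$ for all $k$, and that $f(B_k)\geq1$ on
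the interval $I=[\alpha,D-1-\beta]$. Then
$\lambda(f)\leq\lceil(N(\alpha)+N(\beta))/2\rceil$. Equality holds if
$f(B_k)=0$ for $k\notin I$.
\end{lm}
\begin{proof}
Suppose that an alternating sequence has a term in $I$. If $m=1$, its value
in Definition~\ref{df:alt} is at most $0$. If $m>1$, delete this term and
an adjacent one. The sequence stays alternating and its value does not
decrease. So only sequences avoiding $I$ matter. The largest $m$ for these
is the number of maximal runs of ones in the word
$$
p_{-1}\,p_0\cdots p_{\alpha-1}\ \ p_{D-\beta}\cdots p_D .
$$
This number bounds $\lambda(f)$, and it equals $\lambda(f)$ if $f(B_k)$
vanishes off $I$. Now $p_k\neq p_{k-1}$ exactly when $T(K,k)$ is odd. So
the word changes $N(\alpha)$ times in its first part, $N(\beta)$ times in
its second part, and at most once between them. It begins and ends with
$0$, and therefore has $\lceil(N(\alpha)+N(\beta))/2\rceil$ runs of
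ones. \qed
\end{proof}

Consider $t$-approval and the function $f=f_{a,a+1}$. Let $Q$ be the set of
orders in which $a$ is among the top $t$ alternatives and $a+1$ is not. By
(\ref{eq:swap}), $f(B_k)=|Q\cap\PP_k|$. Any two orders of $Q$ are joined
within $Q$ by exchanges of neighbouring alternatives: move $a$ to the top,
move $a+1$ to the bottom, and sort the rest. Each exchange changes the
distance by one, so the distances occurring in $Q$ form an interval of
integers.

Starting from $\succ_0$, we reach $Q$ in $\alpha=|t-a|$ exchanges, by moving
$a$ up or $a+1$ down. Next, reverse $\succ_0$ and exchange $a$ and $a+1$.
The resulting order has distance $D-1$ and puts $a,a+1$ at ranks
$K-a,K-a+1$. From it we reach $Q$ in $\beta=|K-a-t|$ exchanges. Hence
$f(B_k)\geq1$ for $\alpha\leq k\leq D-1-\beta$. Since
$$
\alpha+\beta=\max(|K-2a|,|K-2t|)\leq K-2
$$
and $N$ is nondecreasing, Lemma~\ref{lm:window} gives
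$\lambda(f)\leq s(K)$. Every score vector is a constant vector plus a
nonnegative combination of approval vectors. So Theorem~\ref{th:main}
yields $3\to2$. The implication $2\to1$ is immediate.

For $a=1$ we have $\alpha=t-1$ and $\beta=K-1-t$, and (\ref{eq:phi}) shows
that $f(B_k)=0$ outside $[\alpha,D-1-\beta]$. Lemma~\ref{lm:window} now
gives the stated value of $\lambda_S$. Its maximum over $t$ is $s(K)$, so
$1\to3$ follows from Theorem~\ref{th:rule}. \qed
\end{proof}

The table compares this bound with the earlier ones.
\begin{center}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{l|rrrrrrr}
$K$ & 3 & 4 & 5 & 6 & 7 & 8 & 9\\ \hline
$(K-1)!$, from \cite{MNV} & 2 & 6 & 24 & 120 & 720 & 5040 & 40320\\
$K!/2-c$, from \cite{Pol} & 2 & 9 & 57 & 354 & 2512 & 20152 & 181428\\
$K!/2-s(K)$ & 2 & 11 & 59 & 358 & 2518 & 20157 & 181437\\
$K!/2$ & 3 & 12 & 60 & 360 & 2520 & 20160 & 181440
\end{tabular}
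\end{center}
For example, let $K=4$, and let $\pi$ be a profile of $15$ voters with
$$
\mu_\pi=\one_{B_0}+\one_{B_1}+\one_{B_2}+\one_{\{\tau\}},
$$
where $\tau$ is the reverse of $\succ_0$. The sequence $(0,1,2)$ is
alternating, so Lemma~\ref{lm:par} gives item 1 of
Definition~\ref{df:cons} for $r=11$. The $11$ nearest and the $11$ farthest
orders give item 2. Thus Theorem~\ref{th:all} applies to $\pi$. This
profile has neither level $1$ consensus nor flexible consensus, because
$\tau$ is more frequent than the orders at distance $3$.

The number $s(K)$ of levels at which some rule fails is an irregular
function of~$K$.

\begin{thm}\label{th:size}
Let $z$ be the number of zeros in the binary expansion of $K-1$.
\begin{enumerate}
\item There is an absolute constant $\gamma>0$ with
$\gamma\sqrt K\leq s(K)\leq(K-1)/2$.
\item If $K$ is a power of $2$, then $s(K)=2\sqrt{K/3}+O(1)$. If $K-1$ is a
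power of $2$, then $s(K)=K/3+O(\sqrt K)$.
\item Fix $0<\theta<1/2$. If $z\leq\theta\log_2K$, then
$s(K)/(2^z\sqrt K)$ lies between two positive constants depending only on
$\theta$.
\item For each $\varepsilon>0$, the integers $K$ with
$s(K)<K^{1-\varepsilon}$ have density zero.
\end{enumerate}
\end{thm}

\begin{proof}
The definition of $s(K)$ gives $1\leq s(K)\leq(K-1)/2$ and
\begin{equation}\label{eq:sN}
N(K-2)/2\leq s(K)\leq N(K-2).
\end{equation}
We may assume that $K$ is large. Euler's pentagonal number theorem states
that
$$
E(q)=\prod_{i\geq1}(1-q^i)=\sum_{y\in\mathbb Z}(-1)^yq^{\omega(y)},\qquad
\omega(y)=\frac{y(3y-1)}2.
$$
The numbers $\omega(y)$ are distinct, and $2\sqrt{2t/3}+O(1)$ of them are
less than $t$. As in \cite[Section 5.1.1]{Knuth}, $[K]!$ agrees with
$E(q)/(1-q)^K$ up to degree $K$. Let $2^{L-1}<K\leq2^L$ and $h_0=2^L-K$.
Then $h_0$ has exactly $z$ binary ones, and
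\begin{equation}\label{eq:cong}
[K]!\equiv E(q)(1+q)^{h_0}\pmod{2,\ q^K}.
\end{equation}
The polynomial $(1+q)^{h_0}$ has $2^z$ odd coefficients. So
$s(K)=O(2^z\sqrt K)$, which is the upper bound in item 3.

If $K$ is a power of $2$, then $h_0=0$ and $N(t)=2\sqrt{2t/3}+O(1)$ for
$t\leq K-2$. If $K-1$ is a power of $2$, then $[K]!\equiv E(q)/(1-q)$
modulo $2$ and $q^{K-1}$. In that case the odd terms $T(K,k)$ with $k<K-1$
are those with $\omega(-y)\leq k<\omega(y+1)$ for some $y\geq0$. These are
$2y+1$ of the $3y+2$ integers in $[\omega(-y),\omega(-y-1))$, so
$N(t)=2t/3+O(\sqrt t)$. Substituting the two estimates in the definition of
$s(K)$ proves item 2.

For the lower bounds put $\ell=L-2$ and $M=2^\ell$, so that
$K/4\leq M\leq K-2$. For an integer $h\geq0$, let $\nu(h)$ be the number of
ones among its $\ell$ lowest binary digits. Let $W(h)$ be the number of odd
coefficients of $E(q)(1+q)^h$ in degrees less than $M$. Both depend only on
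$h$ modulo $M$. By (\ref{eq:sN}) and (\ref{eq:cong}),
$$
s(K)\geq W(h_0)/2,\qquad z-2\leq\nu(h_0)\leq z.
$$

\begin{lm}\label{lm:digits}
For each $0<\theta<1/2$ there is $\gamma_\theta>0$ such that, with
$\zeta=\nu(h)/\ell$,
$$
W(h)\geq
\begin{cases}
\gamma_\theta M^{1/2+\zeta}&\text{if }\zeta\leq\theta,\\
\gamma_\theta M^{1/2+\theta-2(\zeta-\theta)(1-\zeta)/\zeta}
&\text{if }\zeta>\theta.
\end{cases}
$$
\end{lm}
\begin{proof}
Since $W(h)\geq1$, we may assume that $\ell$ is large in terms of $\theta$.
We also assume $h<M$ and write $\nu=\nu(h)$.

Let $\zeta\leq\theta$. The set $H$ of degrees of the odd coefficients of
$(1+q)^h$ has $2^\nu$ elements, and at least half of them are less than
$M/2$. So the number of pairs $(y,v)\in\mathbb Z\times H$ with
$\omega(y)+v<M$ is at least a constant times $2^\nu\sqrt M$. If two
different pairs have the same sum, then $v\neq v'$ and
$$
(y-y')(3y+3y'-1)=2(v'-v).
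$$
Put $\eta=(1/2-\theta)/2$. For given $v\neq v'$ this equation has
$O_\theta(M^\eta)$ solutions, by the standard bound for the number of
divisors. Hence only $O_\theta(4^\nu M^\eta)=O_\theta(2^\nu M^{1/2-\eta})$
pairs share their sum with another pair. Each remaining pair gives its own
odd coefficient. This proves the first bound.

Let $\zeta>\theta$, and put $R=\nu-\lfloor\theta\ell\rfloor+1$. Then
$2\leq R\leq\nu$. By a \emph{block} we mean a string of consecutive binary
digits of $h$ which begins and ends with a one and contains exactly $R$
ones. There are $\lfloor\nu/R\rfloor\geq\nu/(2R)$ disjoint blocks, so some
block has at most $2R(1-\zeta)/\zeta$ zeros. Among the blocks with the
fewest zeros take the highest. The digit just above it is zero, since
otherwise the next higher block would have no more zeros.

Let $h'$ have ones at the zeros of this block and at its lowest digit, and
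nowhere else. Adding $h'$ to $h$ clears the block and puts a one just above
it. Hence $\nu(h+h')$ is $\lfloor\theta\ell\rfloor$ or
$\lfloor\theta\ell\rfloor-1$, and the first bound gives
$W(h+h')\geq\frac14\gamma_\theta M^{1/2+\theta}$. On the other hand,
$(1+q)^{h'}$ has $2^{\nu(h')}$ odd coefficients, so
$W(h+h')\leq2^{\nu(h')}W(h)$. Since $R\leq(\zeta-\theta)\ell+2$,
$$
\nu(h')\leq\frac{2R(1-\zeta)}\zeta+1\leq
\frac{2(\zeta-\theta)(1-\zeta)}\zeta\,\ell+\frac4\theta+1.
$$
The second bound follows after decreasing $\gamma_\theta$. \qed
\end{proof}

Apply the lemma to $h=h_0$. We have
$(\zeta-\theta)(1-\zeta)/\zeta\leq(1-\sqrt\theta)^2$. So for $\theta=2/5$
both exponents are at least $1/2$, which proves item 1. The first bound,
used with a parameter between $\theta$ and $1/2$, completes item 3.
Finally, fix a small $\eta>0$. As $K$ runs over $(2^{L-1},2^L]$, the number
$h_0$ takes each value modulo $M$ twice. By the law of large numbers, all
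but $o(2^L)$ of these $K$ have $|\zeta-1/2|\leq\eta$. For them the second
bound with $\theta=1/2-2\eta$ has exponent $1-O(\eta)$. This proves
item 4. \qed
\end{proof}

It remains to compare Theorem~\ref{th:all} with the collapse. In the
\emph{Mallows model} with parameter $0<\varphi<1$, the voters choose their
orders independently, with probabilities proportional to
$\varphi^{d(\sigma)}$.

\begin{cor}\label{cor:beyond}
If $K\geq4$, then $s(K)<c$. For fixed $K\geq4$ and $0<\varphi<1$, as
$n\to\infty$, the probability of level $K!/2-s(K)$ consensus in the Mallows
model tends to $1$, while that of level $1$ consensus tends to $0$.
\end{cor}

\begin{proof}
The intervals $[0,K-3]$ and $[D-K+3,D]$ are disjoint, and each contains
$N(K-2)$ indices $k$ with $T(K,k)$ odd. By (\ref{eq:sN}), the inequality
$s(K)<c$ will follow if there is one more such index. Suppose there is
none, and let $J$ be the set of these indices in $[0,K-3]$.

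Let $i\in\{K-1,K\}$. Since $[i]$ divides $[K]!$, the sum of $T(K,k)$ over
any residue class modulo $i$ is $K!/i$, which is even. The elements of $J$
are distinct modulo $i$. So each $k\in J$ is congruent to $D-k'$ for some
$k'\in J$. In other words, $J$ is closed under the map $\psi_i$ which sends
$k$ to the least nonnegative residue of $D-k$ modulo $i$. Now $0\in J$, and
\begin{align*}
&0\xrightarrow{\psi_K}\frac K2\xrightarrow{\psi_{K-1}}\frac K2-1
\xrightarrow{\psi_K}1\xrightarrow{\psi_{K-1}}K-2&&\text{for even }K,\\
&0\xrightarrow{\psi_{K-1}}\frac{K-1}2\xrightarrow{\psi_K}\frac{K+1}2
\xrightarrow{\psi_{K-1}}K-2&&\text{for odd }K.
\end{align*}
Thus $K-2\in J$, a contradiction.

Let $r=K!/2-s(K)$. An admissible pair omits fewer than $2c$ orders, so
$C\cup C'$ contains some set $\PP_k$ of odd size. Then $e(\PP_k)\neq0$, and
the nonnegative numbers $e(B_0),\ldots,e(B_{D-1})$ are not all zero.
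Summation by parts gives
$$
\sum_{\sigma\in\PP}e(\sigma)\varphi^{d(\sigma)}
=\sum_{k=0}^{D-1}e(B_k)(\varphi^k-\varphi^{k+1})>0.
$$
There are finitely many admissible pairs. By the law of large numbers, with
probability tending to $1$ all of them satisfy $\mu_\pi(C)>\mu_\pi(C')$,
which gives both items of Definition~\ref{df:cons}. In contrast, as noted
in \cite{NNS}, level $1$ consensus requires two orders at distance $1$ to
have exactly the same frequency. By the central limit theorem, the
probability of this tends to $0$. \qed
\end{proof}

\end{document}
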